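\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal C(\alpha,\gamma)}
\newcommand{\Rs}{\mathcal R_n^{\rm surf}}
\newcommand{\Rp}{\mathcal R_n^{\rm spot}}

\begin{document}

\title{Minimax Estimation of a Time- and State-Dependent Volatility from Noisy High-Frequency Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observations $Y_i=X_{i/n}+\tau(i/n,X_{i/n})\epsilon_i$, $i=1,\ldots,n$, of a diffusion $dX_t=\sigma(t,X_t)dW_t$, where $\sigma^2$ has H\"older smoothness $\alpha$ in time and $\gamma$ in the state. For all $\alpha,\gamma>0$ we determine, up to constants, the minimax $\MISE$ along the latent path. There are three regimes. If $\gamma\ge2\alpha$, state dependence costs nothing. If $2\alpha/(4\alpha+1)\le\gamma<2\alpha$, the rate is governed by the covering numbers of the Brownian graph. If $\gamma<2\alpha/(4\alpha+1)$, a Gaussian deconvolution problem appears. The minimax $\MISE$ is then $(\sqrt n\log n)^{-\gamma}$ for the surface $\sigma^2$ and $n^{-\gamma/2}$ for the spot volatility process. The upper bounds need only four moments of the noise and a bounded $\tau$. They are optimal for Gaussian noise and for a large class of normal scale mixtures. The spot volatility estimator uses only past data and adapts to $(\alpha,\gamma)$ without loss.
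\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_i=X_{i/n}+\tau\Big(\frac in,X_{i/n}\Big)\epsilon_i,\quad i=1,\ldots,n,
\qquad X_t=\int_0^t\sigma(s,X_s)\,dW_s .
\end{equation}
Here $W$ is a Brownian motion. The $\epsilon_i$ are i.i.d.\ and independent of $(X,W)$, with mean zero, variance one and finite fourth moment. The functions $\sigma$ and $\tau$ are unknown. Of $\tau$ we assume only that it is measurable and $0\le\tau\le\bar\tau$. We write $v=\sigma^2$.

Munk and Schmidt-Hieber \cite{MS,MSlow} treated the case where $\sigma$ and $\tau$ depend on time alone. They found the minimax $\MISE$ $n^{-\alpha/(2\alpha+1)}$ for smoothness $\alpha$, so the noise halves the usual exponent. They stressed that the Fourier transform of the noise plays no part, in contrast to deconvolution. They also named the passage to $\sigma(t,X_t)$, the form in which volatility is usually modelled, as an open challenge.

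That passage changes the problem in three ways. The signal is no longer a Gaussian process. The design is the graph of $X$, a random fractal whose law depends on $\sigma$. Finally, this design is not observed. The existing theory for stochastic volatility \cite{HMS} regards $v(t,X_t)$ as a rough function of $t$. It then gives a squared error no better than $n^{-1/4}$, however smooth $v$ is. In this paper we find the optimal rates.

\medskip\noindent
{\em Results:} We measure the error of an estimator $\hat v$ along the latent path,
\begin{equation}\label{mise}
\MISE(\hat v)=\E\int_0^1\big(\hat v(t,X_t)-v(t,X_t)\big)^2dt .
\end{equation}
A {\em surface estimator} is a function $\hat v(t,x)$ computed from the data. A {\em spot estimator} is one that does not depend on $x$, so that it estimates the process $v(t,X_t)$ itself. Let $v$ have smoothness $\alpha$ in $t$ and $\gamma$ in $x$, and put $\gamma_*=2\alpha/(4\alpha+1)$. The minimax $\MISE$ has the following exact order.
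\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & surface estimators & spot estimators\\ \hline
$\gamma\ge2\alpha$ & $n^{-\alpha/(2\alpha+1)}$ & $n^{-\alpha/(2\alpha+1)}$\\
$\gamma_*\le\gamma<2\alpha$ & $n^{-2\alpha\gamma/(4\alpha\gamma+2\alpha+\gamma)}$ & $n^{-2\alpha\gamma/(4\alpha\gamma+2\alpha+\gamma)}$\\
$\gamma<\gamma_*$ & $(\sqrt n\log n)^{-\gamma}$ & $n^{-\gamma/2}$
\end{tabular}
\end{center}
All upper bounds hold in the full generality of (\ref{model}). Five of the six lower bounds hold for every noise law satisfying the usual Kullback--Leibler regularity condition. The bound $(\sqrt n\log n)^{-\gamma}$ holds for a class of normal scale mixtures that contains Gaussian and Student noise. It cannot be extended to all regular laws: $\gamma\ge\gamma_*$ is exactly the range in which the rate for surfaces is the same for every regular noise law.

Section \ref{sec.disc} relates the model to earlier work and explains the three regimes. Section \ref{sec.pre} contains the definitions. The estimators and their rates are in Section \ref{sec.est}, with proofs in Appendix \ref{sec.app}. The lower bounds are proved in Section \ref{sec.minimax}.

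\section{Discussion of Model (\ref{model})}\label{sec.disc}

{\bf Earlier work:} The process $X$ is the local volatility model of mathematical finance \cite{Dup}. Parametric estimation under noise goes back to Gloter and Jacod \cite{GJ}. For smooth $\sigma(t)$ and Gaussian noise, Rei\ss\ \cite{Rei} proved asymptotic equivalence to a Gaussian shift. For $\sigma(x)$ without noise, minimax rates are due to Hoffmann \cite{Hof}; see also \cite{Cho}. Schmisser \cite{Sch} estimates $\sigma(x)$ under noise for an ergodic diffusion observed over a growing time horizon. One-sided noise, which is not regular, gives faster rates already for integrated volatility \cite{BJR}.

The closest result is that of Hoffmann, Munk and Schmidt-Hieber \cite{HMS}. They estimate a random volatility path of smoothness $s$ with squared error $n^{-s/(2s+1)}$, up to logarithms, and their lower bound requires $s>(1+\sqrt5)/4$. In (\ref{model}) one has in general only $s=\min(\alpha,\gamma/2,1/2)$. Kernel estimators for semimartingale volatility \cite{FW} likewise stop at $n^{-1/4}$. The table gives $n^{-2/7}$ already for a Lipschitz surface, and it approaches the parametric $n^{-1/2}$ for smooth ones.

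\bigskip\noindent
{\bf The loss:} One path carries no information on $v$ away from its graph, which is why the error in (\ref{mise}) is integrated along the graph. For functions of $t$ alone, (\ref{mise}) is the risk used in \cite{MS}. For functions of $x$ alone it is the $L^2$ risk weighted by the occupation density.

\bigskip\noindent
{\bf The three regimes:} The following heuristic guides the proofs. The noise leaves about $\sqrt n$ useful increments. To reach accuracy $\rho$ one has to fit a bounded number of parameters on each box of duration $H=\rho^{1/\alpha}$ and height $h=\rho^{1/\gamma}$ that the graph visits. There are about $H^{-1}\max(1,\sqrt H/h)=\rho^{-D}$ such boxes, where
\[
D:=\max\Big(\frac1\alpha,\ \frac1{2\alpha}+\frac1\gamma\Big).
\]
Solving $\sqrt n\rho^2=\rho^{-D}$ gives $\rho^2=n^{-1/(2+D)}$, which is the first two rows of the table.

However, the state can be located only to within $n^{-1/4}$. The height $h$ falls below this value precisely when $\gamma<\gamma_*$. The error of a local average is nearly Gaussian whatever the noise law, and Gaussian deconvolution improves the resolution by a factor $\sqrt{\log n}$. This gives the third row.

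\section{H\"older Classes and Technical Preliminaries}\label{sec.pre}

Fix $Q>0$ and $0<l<1<u$; placing $1$ between the bounds is a choice of units. With $p=\lceil s\rceil-1$, a function $g$ has {\em smoothness} $s$ if $g',\ldots,g^{(p)}$ are bounded by $Q$ and $|g^{(p)}(x)-g^{(p)}(y)|\le Q|x-y|^{s-p}$.

\begin{defi}
For $\alpha,\gamma>0$, let $\Cl$ be the set of $v:[0,1]\times\mathbb R\to[l,u]$ such that every $v(\cdot,x)$ has smoothness $\alpha$ and every $v(t,\cdot)$ has smoothness $\gamma$. We allow $\alpha=\infty$, meaning that $v$ does not depend on $t$; then $1/\alpha=0$ and $\gamma_*=1/2$. The minimax values of (\ref{mise}) over $\Cl$, among surface and spot estimators, are denoted by $\Rs\le\Rp$.
\end{defi}

For $v\in\Cl$ the equation for $X$ has a unique weak solution, which is Markov \cite{SV}. Moreover,
\begin{equation}\label{hold}
|v(t,x)-v(t',x')|\le Q\big(|t-t'|^{\alpha\wedge1}+|x-x'|^{\gamma\wedge1}\big).
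\end{equation}
Put $\theta=\min(\alpha,\gamma/2,1/2)$. If $\gamma\ge\gamma_*$, then $\gamma(2+D)\ge2$. If $\gamma<\gamma_*$, then
\begin{equation}\label{sub}
\gamma<1/2,\qquad \theta=\gamma/2,\qquad \gamma(2+D)=1+\gamma/\gamma_*<2 .
\end{equation}

Constants $C$ may depend on the parameters of the class, on $\bar\tau$ and on the noise law. Where $\tau$ is assumed constant, they may also depend on its value. Throughout, $n$ is large and $m=\lfloor\sqrt n\rfloor$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. The $\sigma$-field $\F_t$ is generated by $X$, $W$, the noise and any auxiliary random numbers up to time $t$. Such random numbers are independent of the model. By Jensen's inequality, averaging an estimator over them does not increase its $\MISE$.

\bigskip\noindent
{\bf Noise conditions:} The lower bounds use one of the following conditions.
\begin{itemize}
\item[(R)] $\KL(\epsilon_1\,\|\,\epsilon_1+y)\le Cy^2$ for all $y\in\mathbb R$ (cf.\ \cite{Tsy}).
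\item[(M)] $\epsilon_1=\Gamma^{1/2}G$, where $G$ is standard normal and independent of $\Gamma>0$, and $\E\Gamma^{-2}<\infty$.
\end{itemize}
By convexity, (M) implies (R). Condition (R) also holds if $\epsilon_1$ has a positive bounded density $g$ with $(\log g)'\in L^2+L^\infty$. Indeed, $\ell=\log(g(\epsilon_1)/g(\epsilon_1-y))$ then satisfies $|\ell|\le C(1+|y|)$ and $\E\ell^2\le Cy^2$. The first bound settles $|y|>1$. For $|y|\le1$ we have $\E\ell=\E(\ell+e^{-\ell}-1)\le C\E\ell^2$.

An instructive example is the {\em variance-gamma law} with characteristic function $(1+\xi^2/\nu)^{-\nu/2}$, for which $\Gamma$ is gamma distributed with shape $\nu/2$. It satisfies (M) for $\nu>4$. The Bessel function formula for its density shows that $(\log g)'$ is bounded outside neighbourhoods of zero and is $O(1+|x|^{\nu-2})$ near zero. Hence it satisfies (R) for $\nu>3/2$.

\bigskip\noindent
{\bf Local statistics:} For $t=i/n$, let $\bar Y_t$ be the mean of $Y_{i-m+1},\ldots,Y_i$. Divide $Y_{i+1},\ldots,Y_{i+4k}$ into four consecutive groups of size $k$, with means $M_1,\ldots,M_4$, and put
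\[
Z_{t,k}:=\frac nk\,(M_4-M_1)(M_3-M_2).
\]
This variant of pre-averaging \cite{JLMPV} is nearly unbiased for $v(t,X_t)$. It needs no correction for $\tau$, because the two factors use different observations.

\bigskip\noindent
{\bf Priors:} Take integers $p\ge1$, $c_*\ge0$, $L\ge0$, $0=a_0\le\ldots\le a_L$ and $0=b_0\le\ldots\le b_L$. At level $\ell$, tile $[0,1]\times\mathbb R$ by dyadic boxes with sides $2^{-a_\ell}$ and $2^{-b_\ell}$. Let $\mathcal S_\ell$ be the space of continuous functions that on each box are polynomials of degree at most $p$ in each variable. Let $(\Lambda_{\ell,z})_z$ be its Lagrange basis for $(p+1)^2$ equispaced nodes per box, corners included. Consider
\begin{equation}\label{prior}
f=\sum_{\ell=0}^L2^{-\ell}\sum_zc_{\ell,z}\Lambda_{\ell,z},\qquad\text{clipped to }[0,u],
\end{equation}
where the $c_{\ell,z}$ are independent and uniform on $\{-c_*,\ldots,c_*\}$.

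We write $\Pi^{(L)}$ for the law of $f$ when $a_\ell=\lceil\ell/\alpha\rceil$, $b_\ell=\lceil\ell/\gamma\rceil$ and $p,c_*$ are the constants of Lemma \ref{lem.prior}. We write $\Pi^{\rm all}$ for its law when $p-1$, $c_*$, $L$ and the increments of $(a_\ell)$ and $(b_\ell)$ are independent, each equal to $i\ge0$ with probability $2^{-i-1}$. This second prior does not depend on $\alpha$, $\gamma$ or $Q$.

\bigskip\noindent
{\bf A sequential scheme:} All our estimators come from one recursion. Choose a step $\Delta\in n^{-1}\mathbb N$, a prior $\Pi_1$, and numbers $V\ge u^2$ and $0<\lambda\le1$. Put $\eta=\lambda/(3V)$ and $t_j=m/n+j\Delta$. For each $j\ge1$ with $t_{j+1}\le1$, define
\[
\hat f_j(x):=\int f(t_j,x)\,\Pi_j(df).
\]
Then compute from the data a location $U_j$ and a residual $R_j$, to be specified below. With $\delta_j(f)=f(t_j,U_j)-\hat f_j(U_j)$, set
\begin{equation}\label{update}
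\Pi_{j+1}(df)\propto w_j(f)\,\Pi_j(df),\qquad
w_j(f):=1+\eta\delta_j(f)R_j+\eta^2\delta_j(f)^2(R_j^2-V).
\end{equation}
Since $1+x+x^2\ge3/4$ and $\eta^2Vu^2\le1/4$, we have $w_j\ge1/2$. Our estimators are set to $1$ at the times where their definitions do not apply. These times have total length $O(\Delta+1/m)$.

The update is modelled on the second-order weights of \cite{CMS} and on the treatment of heavy tails in \cite{Cat}. Multiscale nets were used for sequential regression in \cite{GG}. What matters here is that the scheme pays only for the boxes that are visited.

\section{Estimators and Rates of Convergence}\label{sec.est}

\subsection{Estimation of the Spot Volatility}

Run the scheme with $\Pi_1=\Pi^{\rm all}$, $\Delta=4m/n$, $\lambda=1/2$, a sufficiently large constant $V=V(u,\bar\tau)$, and
\[
U_j=\bar Y_{t_j},\qquad R_j=Z_{t_j,m}-\hat f_j(U_j).
\]
Put $\hat v^{\rm spot}(t)=\hat f_j(U_j)$ for $t\in[t_j,t_{j+1})$. This value uses only observations up to time $t$ and does not depend on $\alpha$, $\gamma$ or $Q$.

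\begin{thm}\label{thm.spot}
For all $\alpha\in(0,\infty]$ and $\gamma>0$, uniformly in $\tau$,
\[
\sup_{v\in\Cl}\MISE(\hat v^{\rm spot})=O\big(n^{-1/(2+D)}+n^{-\gamma/2}\big).
\]
\end{thm}

\begin{rem}
If an estimate lying in $\Cl$ is wanted, take $g\in\Cl$ minimizing $\Delta\sum_j(g(t_j,U_j)-\hat f_j(U_j))^2$ up to $1/n$. By the triangle inequality and (\ref{hold}), it satisfies the same bound. For $\alpha=\infty$ and $\gamma\ge1/2$, this estimates $\sigma^2(x)$ with $\MISE$ of order $n^{-\gamma/(2\gamma+1)}$.
\end{rem}

\subsection{Estimation of a Rough Surface}\label{sec.rough}

Let $\gamma<\gamma_*$. We first add artificial noise to $\bar Y_{t_j}$, so that its error has a known variance, and then deconvolve. Put
\[
\kappa=\min\Big(\frac\gamma3,\frac{1-\gamma/\gamma_*}{13}\Big),\quad
\mu=\frac{\gamma\kappa}8,\quad
s^2=\frac{2(u+\bar\tau^2)}m,\quad
h=\frac s{\sqrt{\mu\log m}} .
\]
Let $J=\lceil m^\kappa\rceil$, $\Delta=4m(J+1)/n$ and $r_j=t_{j-1}+4m/n$. The error variance of $\bar Y_{t_j}$ is estimated by
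\[
\hat q_j=\frac m{3n}\cdot\frac1J\sum_{i=0}^{J-1}Z_{r_j+4im/n,\,m}
+\frac1{2m^2}\sum_{i=nt_j-m+1}^{nt_j}(Y_i-Y_{i-1})^2,
\]
clipped to $[0,s^2/2]$. At time $t_j$, draw a standard normal $G_j$ and put
\[
\tilde Y_j=\bar Y_{t_j}+(s^2-\hat q_j)^{1/2}G_j .
\]

Let $K$ be a real even kernel whose Fourier transform $\widehat K$ is smooth, is supported in $[-1,1]$ and has $\widehat K(0)=1$. Write $K_h=h^{-1}K(\cdot/h)$. Let $K^\sharp$ be the deconvolution kernel (cf.\ \cite{FT}) with Fourier transform $\widehat K(h\xi)e^{s^2\xi^2/2}$. It enters the scheme through importance weights. At time $t_j$, draw $\zeta_j$ with density proportional to $|K^\sharp|$, and set
\[
U_j=\tilde Y_j+\zeta_j,\qquad
R_j=\Big(\int|K^\sharp|\Big)\operatorname{sign}\big(K^\sharp(\zeta_j)\big)\big(Z_{t_j,k}-\hat f_j(U_j)\big),
\]
where $k=\lceil m^{1-\kappa}\rceil$. Take $\Pi_1=\Pi^{(L)}$ with $2^{-L}\asymp h^\gamma$, $\lambda=m^{-2\mu}$, and $V$ a sufficiently large multiple of $m^{2\mu+4\kappa}$. Finally, put $\hat v(t,x)=\hat f_j(x)$ for $t\in(t_{j-1},t_j]$.

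\begin{thm}\label{thm.surf}
If $\gamma<\gamma_*$, then, uniformly in $\tau$,
\[
\sup_{v\in\Cl}\MISE(\hat v)=O\big((\sqrt n\log n)^{-\gamma}\big).
\]
\end{thm}

If the Fourier transform of the noise decays slowly enough, it is better to deconvolve single observations than their mean.

\begin{thm}\label{thm.vg}
Let $\gamma<\gamma_*$ and let $\tau>0$ be a known constant. Suppose that the noise is variance-gamma with known $\nu$, where $3/2<\nu<2-\gamma/(2\gamma_*)$. Then $\Rs=O(n^{-\gamma/2-c})$ for some $c>0$.
\end{thm}

\section{Minimax}\label{sec.minimax}

In this section $\tau>0$ is constant, and both $\tau$ and the noise law are known.

\begin{thm}\label{thm.low}
There is a $c>0$ such that the following holds for large $n$.
\begin{itemize}
\item[(i)] If $\gamma\ge\gamma_*$ and {\rm(R)} holds, then $\Rp\ge\Rs\ge c\,n^{-1/(2+D)}$.
\item[(ii)] If $\gamma<\gamma_*$ and {\rm(R)} holds, then $\Rp\ge c\,n^{-\gamma/2}$.
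\item[(iii)] If $\gamma<\gamma_*$ and {\rm(M)} holds, then $\Rs\ge c\,(\sqrt n\log n)^{-\gamma}$.
\end{itemize}
\end{thm}

Theorems \ref{thm.spot}--\ref{thm.low} together give the main result.

\begin{cor}
For all $\alpha\in(0,\infty]$ and $\gamma>0$,
\begin{align*}
\Rp&\asymp n^{-1/(2+D)}+n^{-\gamma/2}&&\text{under {\rm(R)}},\\
\Rs&\asymp n^{-1/(2+D)}+(\sqrt n\log n)^{-\gamma}&&\text{under {\rm(M)}}.
\end{align*}
The order of $\Rs$ is the same for all noise laws satisfying {\rm(R)} if and only if $\gamma\ge\gamma_*$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm.low} (i)]
Put
\[
\Delta=n^{-1/2},\quad \rho=\Delta^{1/(2+D)},\quad H=1/\lceil\rho^{-1/\alpha}\rceil,\quad h=\rho^{1/\gamma},\quad \delta=c_0\rho .
\]
Then $\Delta\le\min(H,h^2)$ and $\min(H,h\sqrt H)\le\rho^D$. Choose $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\int\psi^2\ge3/4$. Tile $[0,1]\times\mathbb R$ by a grid of boxes $B$ with sides $H$ and $h$. Let $\psi_B$ be $\psi\otimes\psi$ rescaled to $B$, omitting the time factor if $\alpha=\infty$. With independent uniform signs $\vartheta_B$, put
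\[
\sigma_\vartheta=1+\delta\sum_B\vartheta_B\psi_B .
\]
For small $c_0$, every $\sigma_\vartheta^2$ lies in $\Cl$. The constants below do not depend on $c_0$. Fix $t_0\in(0,\Delta]$, let $t_j=t_0+j\Delta$, and enlarge the data to $\mathcal D=(Y,(X_{t_j})_{t_j\le1},X_1)$.

\medskip\noindent
{\em Step 1: the information in $\mathcal D$.} Let $P_0$ refer to $\sigma\equiv1$. We claim that
\begin{equation}\label{kl}
\KL(P_\vartheta^{\mathcal D}\,\|\,P_0^{\mathcal D})\le C\delta^2/\Delta .
\end{equation}
The times $t_j$ cut $[0,1]$ into $O(1/\Delta)$ intervals. By the chain rule and the Markov property, it suffices to bound by $C\delta^2$ the divergence of the endpoint and the observations of one interval, given its starting point. Translate the interval to $[0,T]$, where $T\le\Delta$, and its starting point to $0$.

Let $\Phi(t,x)=\int_0^x\sigma_\vartheta(t,y)^{-1}dy$ and $\xi_t=\Phi(t,X_t)$. Then $|\xi_t-X_t|\le C\delta|X_t|$. By It\^o's formula, $d\xi_t=dW_t+\beta_tdt$, where
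\[
\beta_t=\big(\partial_t\Phi-\tfrac12\partial_x\sigma_\vartheta\big)(t,X_t),\qquad |\beta_t|\le C\delta\big(|X_t|/H+1/h\big).
\]
The divergence of such a process from Wiener measure $\mathbb W$ is at most $\frac12\E\int_0^T\beta_t^2dt$ (see \cite{Leh}). Thus $\KL(\xi\,\|\,\mathbb W)\le C\delta^2$.

Let $N=\mathcal N(0,T)$, let $N'$ be its image under $\Phi(T,\cdot)$, and let $\ell=\log(dN/dN')$. Then $|\ell(z)|\le C\delta(1+z^2/T)$ and $\int e^{-\ell}dN=1$. Hence $\int e^\ell dN=\int(e^\ell+e^{-\ell}-1)dN\le1+C\delta^2$. The variational formula for the divergence gives
\[
\KL(X_T\|N)=\KL(\xi_T\|N)+\E\ell(\xi_T)\le2\KL(\xi_T\|N)+\log\int e^\ell dN\le C\delta^2 .
\]

Now put $X'_t=\xi_t+(t/T)(X_T-\xi_T)$. This process has endpoint $X_T$ and the same bridge as $\xi$. Since $X_T$ and $\xi_T$ determine each other, splitting into endpoint and bridge shows that
\[
\KL(X'\|\mathbb W)\le\KL(X_T\|N)+\KL(\xi\|\mathbb W)\le C\delta^2 .
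\]
Also, $X'$ determines $X$, and $\E(X_t'-X_t)^2\le C\delta^2\Delta$. The interval contains at most $n\Delta+1$ observations. By (R), the divergence of $(X',Y)$ from a Brownian path together with its noisy observations is therefore at most $C\delta^2(1+(n\Delta+1)\Delta)\le C\delta^2$. As $X'_T=X_T$, this proves (\ref{kl}).

Write $\bar\vartheta_B=\E(\vartheta_B|\mathcal D)$, and let $I$ denote mutual information. Pinsker's inequality, the independence of the signs and (\ref{kl}) give
\begin{equation}\label{info}
\sum_B\E\bar\vartheta_B^2\le2\sum_BI(\vartheta_B;\mathcal D)\le2I(\vartheta;\mathcal D)\le Cc_0^2\rho^{-D}.
\end{equation}

\medskip\noindent
{\em Step 2: occupation of the boxes.} Let $O_B=\Delta\sum_j\psi_B^2(t_j,X_{t_j})$. Continue $X$ as a Brownian motion after time $1$. Since $\Delta\le h^2$, Chebyshev's inequality gives a constant $C_0$ such that
\[
\Delta\!\!\sum_{j':\,0\le t_{j'}-t_j\le H}\!\!P\big(|X_{t_{j'}}-X_{t_j}|\le h\big)\le2\E\int_{t_j}^{t_j+2H}1\{|X_t-X_{t_j}|\le C_0h\}\,dt .
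\]
The right side is at most $4H$. It is also at most $Ch\sqrt H$, by It\^o's formula for the even function $\phi$ with $\phi(0)=0$ and $\phi''=1_{[-C_0h,C_0h]}$, which satisfies $\phi(x)\le C_0h|x|$. Hence
\begin{equation}\label{occ}
\E\sum_BO_B^2\le C\rho^D .
\end{equation}

Let $\chi$ be the $1$-periodic extension of $\psi^2$. There is a periodic $\phi$ with $\phi''(x)=\chi(x/h)-\int\psi^2$ and $|\phi|\le Ch^2$. It\^o's formula gives $\E\int_0^1\chi(X_t/h)dt=\int\psi^2+O(h^2+\delta)$. Using $xy\ge x+y-1$ on $[0,1]^2$, we obtain
\begin{equation}\label{mass}
\frac1\Delta\int_0^\Delta\E\sum_BO_B\,dt_0=\E\int_0^1\sum_B\psi_B^2(t,X_t)\,dt\ge\frac12-o(1).
\end{equation}

\medskip\noindent
{\em Step 3: the Bayes risk.} For any estimator, $\hat v(t_j,X_{t_j})$ is a function of $\mathcal D$. Bounding the squared error by the posterior variance gives
\[
\E\,\Delta\sum_j(\hat v-\sigma_\vartheta^2)^2(t_j,X_{t_j})\ge4\delta^2\,\E\sum_BO_B(1-\bar\vartheta_B^2).
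\]
By Cauchy--Schwarz, (\ref{info}) and (\ref{occ}), we have $\E\sum_BO_B\bar\vartheta_B^2\le Cc_0$. Average over $t_0$ and use (\ref{mass}). The Bayes risk is at least $4\delta^2(1/2-Cc_0-o(1))$, which exceeds $\delta^2$ for small $c_0$.
\end{proof}

Parts (ii) and (iii) use a pair of oscillating coefficients. For a large frequency $\omega$, put $a=c_0\omega^{-\gamma}$ and
\[
F_\pm(z)=z\pm\frac a\omega\sin(\omega z),\qquad \sigma_\pm=F_\pm'\circ F_\pm^{-1}.
\]
Then $|\sigma_\pm-1|\le a$ and $|\sigma_\pm'|\le2a\omega$. As $\gamma<1$, it follows that $\sigma_\pm^2\in\Cl$ for small $c_0$. Under $\sigma_\pm$ we have
\begin{equation}\label{lamp}
X=F_\pm(\xi),\qquad d\xi_t=b_\pm(\xi_t)\,dt+dW_t,\qquad b_\pm=-\frac{F_\pm''}{2F_\pm'},\quad |b_\pm|\le a\omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.low} (ii)]
Take $\sigma=\sigma_+$ and $\omega=C_1\sqrt m$, so that $v(t,X_t)=(1+a\cos\omega\xi_t)^2$. Fix $t\in[1/m,1-1/m]$, and let $\phi$ be the tent function of height one on $[t-1/m,t+1/m]$. For $|y|\le\pi/\omega$, Girsanov's theorem and (R) give
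\[
\KL\big((\xi+y\phi,Y)\,\|\,(\xi,Y)\big)\le C\big(my^2+a^2\omega^2/m\big)\le C/C_1^2+o(1).
\]
For large $C_1$ these two laws are therefore within $1/10$ in total variation.

Since $\max(|\cos|,|\sin|)\ge1/2$, the choice $y=\pi/(2\omega)$ shows that $P(|\cos\omega\xi_t|\ge1/2)\ge9/20$. For a spot estimator $\hat v$, this event is the union of the two events
\[
E_\pm=\big\{|\cos\omega\xi_t|\ge1/2,\ \pm(\hat v(t)-1)\cos\omega\xi_t\ge0\big\}.
\]
The shift $y=\pi/\omega$ exchanges them, so $P(E_-)\ge7/40$. On $E_-$ we have $|\hat v(t)-v(t,X_t)|\ge a/2$. Integrating over $t$ gives the result.
\end{proof}

In part (iii) we show that $\sigma_+$ and $\sigma_-$ cannot be told apart. Comparing each with Brownian motion does not suffice, because the bound of order $ma^2$ in (\ref{kl}) diverges. Instead we represent each process as a Brownian motion with rare exceptional blocks, in the spirit of Nummelin's splitting \cite{Num}. We then show that the adjacent Brownian blocks hide the phase of the oscillation.

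\begin{proof}[Proof of Theorem \ref{thm.low} (iii)]
Divide $(0,1]$ into $m$ blocks of length $1/m$. Each contains at most $m+3$ observation times. Reveal the mixing variables $\Gamma_i$ of (M), and put $\varsigma_i^2=\tau^2\Gamma_i/2$. By Chebyshev's inequality there is a $C_0$ such that, with probability at least $1/2$,
\begin{equation}\label{prec}
\sum_{i/n\in\text{block}}\varsigma_i^{-2}\le C_0m\qquad\text{for every block.}
\end{equation}
Fix such a realization; all bounds below are uniform in it. Split each error into two independent $\mathcal N(0,\varsigma_i^2)$ parts. Let $Y_i'$ be $X_{i/n}$ plus the first part, so that $Y_i$ is $Y_i'$ plus the second. Put
\[
p=m^{-\gamma/4},\quad k_0=\lceil8/\gamma\rceil,\quad C_2=2+C_0(k_0+2),\quad \omega^2=6C_2\,m\log m .
\]
Fix $t$ in the middle half of a block $j_0$ with $1<j_0<m$. We show that, uniformly in $t$, the laws of $(Y,X_t)$ under $\sigma_+$ and $\sigma_-$ are within $o(1)$ in total variation.

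\medskip\noindent
{\em Step 1: splitting.} Suppose that $\xi$ starts block $j$ at $z$. Call the final value of $\xi$ and the $Y_i'$ in the block, all taken relative to $z$, the {\em output} of the block. Denote its law by $P_j^\pm(z,\cdot)$. By (\ref{lamp}),
\begin{equation}\label{per}
P_j^\pm(z+2\pi/\omega,\cdot)=P_j^\pm(z,\cdot),\qquad P_j^-(z,\cdot)=P_j^+(z+\pi/\omega,\cdot).
\end{equation}
Let $P_j^0$ be the law of the output when $a=0$. It does not depend on $z$.

On one block, the likelihood ratio of the path and the $Y_i'$ with respect to the case $a=0$ is $\exp(M-\langle M\rangle/2)$. With $g(z)=F_\pm(z)-z$,
\[
M=\int b_\pm(\xi)\,d\xi+\sum_i\frac{g(\xi_{i/n})(Y_i'-\xi_{i/n})}{\varsigma_i^2},\qquad
\langle M\rangle=\int b_\pm^2(\xi)\,dt+\sum_i\frac{g^2(\xi_{i/n})}{\varsigma_i^2}.
\]
By (\ref{lamp}) and (\ref{prec}), $\langle M\rangle\le q:=Cm^{-\gamma}\log m$. Under the Brownian law, $\E\exp(yM-y^2\langle M\rangle/2)=1$ for all real $y$. So the likelihood ratio is below $1-p$ with probability at most $\exp(-p^2/(8q))\le m^{-2}$. Passing to the output, the measure $((1-p)P_j^0-P_j^\pm(z,\cdot))_+$ has mass at most $m^{-2}$.

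Let $Q_j^\pm(z,\cdot)$ be $(P_j^\pm(z,\cdot)-(1-p)P_j^0)_+$, normalized to a probability measure. These kernels also satisfy (\ref{per}), and
\[
\big\|P_j^\pm(z,\cdot)-(1-p)P_j^0-pQ_j^\pm(z,\cdot)\big\|_{\rm TV}\le m^{-2}.
\]
At a total cost of $1/m$ we may therefore use the following model. Each block $j\neq j_0$ is {\em marked} independently with probability $p$. Marked blocks use $Q_j^\pm$, and unmarked blocks are Brownian.

\medskip\noindent
{\em Step 2: the block containing $t$.} Since $q\to0$, the joint law of $\xi_t$ and the output of block $j_0$ is within $o(1)$ of its Brownian counterpart, uniformly in the starting point. Let $\mathcal O$ consist of this starting point and the output.

In the Brownian case, $\xi_t$ given $\mathcal O$ is Gaussian. Its inverse variance is the minimum of $\int(\phi')^2+\sum_i\phi(i/n)^2\varsigma_i^{-2}$ over functions $\phi$ that vanish at the ends of the block and have $\phi(t)=1$. By (\ref{prec}), this minimum is of order $m$. Applying $F_\pm$ changes such a Gaussian law by $o(1)$ in total variation, because $|F_\pm(z)-z|=o(m^{-1/2})$ and $|F_\pm'-1|\le a$.

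At a further cost of $o(1)$ we may thus assume that block $j_0$ is Brownian, and that $X_t$ is drawn given $\mathcal O$ from this Gaussian law, whichever sign holds. It remains to compare the two laws of $(Y,\mathcal O)$.

\medskip\noindent
{\em Step 3: changing the sign on one run.} The marks have the same law under both signs. With probability at least $1-mp^{k_0}-4p=1-o(1)$, every run of consecutive marked blocks has length at most $k_0$, and blocks $1$, $j_0\pm1$ and $m$ are unmarked. Fix such a configuration.

Consider a maximal run together with the Brownian block on each side of it. This segment does not contain block $j_0$. Let $z_0$ and $z_1$ be its initial and final states, and let $z$ be the state at which the run starts. Write $z+\zeta_0$ for the state at which the run ends, and $Y_i'=z+\zeta_i$ inside the run. The law $Q^\pm(z,d\zeta)$ of $\zeta=(\zeta_0,(\zeta_i))$ again satisfies (\ref{per}).

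Condition on $z_0$, and on the Brownian bridges and the first noise parts in the two outer blocks. Given $z_0$, these are independent of $(z,\zeta,z_1)$. For fixed $\zeta$ and $z_1$, every $Y_i'$ in the segment is then an affine function of $z$ with slope in $[0,1]$. Let $\varphi_w$ be the $\mathcal N(0,w)$ density. The conditional density of $z_1$ and the observations $y=(y_i)$ in the segment is
\[
\int_{\mathbb R}dz\int Q^\pm(z,d\zeta)\,G(z,\zeta),
\]
where
\[
G(z,\zeta)=\varphi_{1/m}(z-z_0)\,\varphi_{1/m}(z_1-z-\zeta_0)\prod_i\varphi_{\varsigma_i^2}(y_i-Y_i').
\]
As a function of $z$, $G$ is a multiple of a normal density whose inverse variance is at most $C_2m$, by (\ref{prec}). With $T=2\pi/\omega$, Poisson summation gives
\[
\bigg|\frac{T\sum_{r\in\mathbb Z}G(z+rT,\zeta)}{\int G(x,\zeta)\,dx}-1\bigg|\le2\sum_{r\ge1}e^{-r^2\omega^2/(2C_2m)}\le m^{-2}.
\]
Since $Q^\pm$ has period $T$, the conditional density equals, up to a relative error of $m^{-2}$,
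\[
\int\bar Q(d\zeta)\int G(x,\zeta)\,dx,\qquad \bar Q=\frac1T\int_0^TQ^\pm(z,\cdot)\,dz .
\]
By (\ref{per}), $\bar Q$ is the same for both signs. Changing the sign on this run therefore changes the law of $(z_1,y)$ given $z_0$ by $O(m^{-2})$. By the Markov property, the same is true of the law of $(Y,\mathcal O)$, whatever signs the other runs have. There are at most $m$ runs, and changing them one at a time costs $O(1/m)$. This proves the assertion about $(Y,X_t)$.

\medskip\noindent
{\em Step 4: conclusion.} By Step 2 and $\omega^2/m\to\infty$, the variable $\omega X_t$ is asymptotically uniform modulo $2\pi$. Hence $P(|\cos\omega X_t|\ge1/2)\to2/3$. Since $\sigma_\pm^2(x)=1\pm2a\cos\omega x+O(a^2)$, we have $|\sigma_+^2-\sigma_-^2|(X_t)\ge a$ on this event. Integrating with respect to the minimum of the two laws of $(Y,X_t)$, we find for every surface estimator
\[
\sum_\pm\E_\pm\big(\hat v(t,X_t)-\sigma_\pm^2(X_t)\big)^2\ge\frac{a^2}2\Big(\frac23-o(1)\Big).
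\]
Integrate over $t$ and over the $\Gamma_i$, and note that $a^2\asymp(\sqrt n\log n)^{-\gamma}$.
\end{proof}

\begin{rem}
For $\gamma<\gamma_*$ we have not determined $\Rs$ when the noise violates {\rm(M)}. The estimator of Theorem \ref{thm.surf} depends on $(\alpha,\gamma)$, and we make no claim about the cost of computing (\ref{update}).
\end{rem}

\begin{appendices}

\section{Convergence Rates of the Estimators}\label{sec.app}

\subsection{Preliminary Results}

\begin{lem}\label{lem.loc}
Let $t\in n^{-1}\mathbb N$ with $m/n\le t\le1-4k/n$. Then
\[
\E(\bar Y_t-X_t)^2\le C/m,\qquad \E(Z_{t,k}^2|\F_t)\le C(1+n/k^2)^2,
\]
where $C$ depends only on $u$ and $\bar\tau$. Moreover, $\E(Z_{t,k}|\F_t)$ is a function of $X_t$, and
\[
|\E(Z_{t,k}|\F_t)-v(t,X_t)|\le C(k/n)^\theta .
\]
\end{lem}

\begin{proof}
The first quantity is at most $um/n+\bar\tau^2/m$. Given $\F_t$ and $X$, the factors $M_4-M_1$ and $M_3-M_2$ are independent, with variances at most $2\bar\tau^2/k$. Their means are $\int g_1dX$ and $\int g_2dX$ for deterministic functions $0\le g_1,g_2\le1$ supported in $[t,t+4k/n]$. The second bound now follows from the Burkholder--Davis--Gundy inequality. Further, $g_1=1$ on the support of $g_2$, and $\int g_2=k/n$. Hence
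\[
\E(Z_{t,k}|\F_t)=\frac nk\int g_2(r)\,\E\big(v(r,X_r)\,|\,X_t\big)\,dr ,
\]
and (\ref{hold}) completes the proof.
\end{proof}

\begin{lem}\label{lem.prior}
There are constants $p$ and $c_*$ such that the following holds with $a_\ell=\lceil\ell/\alpha\rceil$ and $b_\ell=\lceil\ell/\gamma\rceil$.
\begin{itemize}
\item[(i)] For every $v\in\Cl$ and $L\ge0$, some $f^*$ of the form (\ref{prior}) satisfies $\|f^*-v\|_\infty\le C2^{-L}$.
\item[(ii)] If $\gamma<1$, every $f$ of the form (\ref{prior}) satisfies $|f(t,x)-f(t,y)|\le C|x-y|^\gamma$. So does $\hat f_j$ when $\Pi_1=\Pi^{(L)}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $p\ge\gamma$, and also $p\ge\alpha$ if $\alpha<\infty$. Let $I_\ell$ denote interpolation in $\mathcal S_\ell$. Interpolating in one variable at a time gives $\|v-I_\ell v\|_\infty\le C2^{-\ell}$. Put $g_{-1}=0$ and $g_\ell=g_{\ell-1}+2^{-\ell}\sum_zc_{\ell,z}\Lambda_{\ell,z}$, where $c_{\ell,z}$ is an integer nearest to $2^\ell(v-g_{\ell-1})(z)$.

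The spaces are nested, so $g_\ell-I_\ell v$ lies in $\mathcal S_\ell$, and its values at the nodes are at most $2^{-\ell}$ in modulus. Thus $\|g_\ell-v\|_\infty\le C2^{-\ell}$. This in turn bounds all $|c_{\ell,z}|$ by a constant $c_*$. Let $f^*$ be $g_L$ clipped to $[0,u]$.

(ii) The increment is at most $C\sum_\ell2^{-\ell}\min(1,2^{\ell/\gamma}|x-y|)\le C|x-y|^\gamma$.
\end{proof}

From now on, $d_j(x):=f^*(t_j,x)-\hat f_j(x)$.

\begin{lem}\label{lem.reg}
Let $\Pi_1$ be $\Pi^{(L)}$ or $\Pi^{\rm all}$. Suppose that $\Pi_j$ and $U_j$ are $\F_{t_j}$-measurable, that $\E(R_j^2|\F_{t_j})\le V$, and that $\E(U_j-X_{t_j})^2\le S^2$. Then
\[
\sum_j\E\big(d_j(U_j)R_j\big)\le\lambda\sum_j\E d_j(U_j)^2+\frac{CV}\lambda\Big(1+\frac S{\sqrt\Delta}\Big)2^{LD}.
\]
\end{lem}

\begin{proof}
Let $\bar w_j=\int w_j\,d\Pi_j$. Since $\int\delta_j\,d\Pi_j=0$, we have $\E\bar w_j\le1$, and so $\E\log\bar w_j\le0$. Let $\mathcal A$ be the random set of those $f$ that agree with $f^*$ at all points $(t_j,U_j)$. Its mass after the last update is $\Pi_1(\mathcal A)\prod_j(w_j(f^*)/\bar w_j)$, which is at most one. Therefore
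\[
\sum_j\E\log w_j(f^*)\le\E\log\big(1/\Pi_1(\mathcal A)\big).
\]
For all real $x$ we have $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$, and otherwise from $1+x+x^2\ge3/4$. Hence $\log(1+x+x^2-y)\ge x-x^2-2y$ for $0\le y\le1/4$. It follows that
\[
\E\log w_j(f^*)\ge\eta\,\E\big(d_j(U_j)R_j\big)-3\eta^2V\,\E d_j(U_j)^2 .
\]

As $\eta=\lambda/(3V)$, it remains to bound $\E\log(1/\Pi_1(\mathcal A))$. Let $N_\ell$ be the number of boxes of level $\ell$ that contain a point $(t_j,U_j)$. Only the coefficients attached to these boxes affect the values of $f$ at those points. Also, $\Pi^{\rm all}\ge e^{-C(L+1)}\Pi^{(L)}$ and $N_\ell\ge1$. For both priors we therefore have $\log(1/\Pi_1(\mathcal A))\le C\sum_{\ell\le L}N_\ell$.

Let the boxes of level $\ell$ have sides $H$ and $h$. If $H<\Delta$, then $N_\ell\le1/H$. Otherwise a time slab of length $H$ contains at most $2H/\Delta$ of the $t_j$. Within it, $\E\max_j|U_j-X_{t_j}|\le S\sqrt{2H/\Delta}$, and the range of $X$ has expectation at most $C\sqrt H$. In either case,
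\[
\E N_\ell\le\frac CH\bigg(1+\frac{\sqrt H}h\Big(1+\frac S{\sqrt\Delta}\Big)\bigg)\le C\Big(1+\frac S{\sqrt\Delta}\Big)2^{\ell D}.
\]
Summing over $\ell$ gives the result.
\end{proof}

\subsection{Proof for Estimation of the Spot Volatility}

\begin{proof}[Proof of Theorem \ref{thm.spot}]
Choose $L$ with $2^L\asymp m^{1/(2+D)}$. By Lemma \ref{lem.loc}, Lemma \ref{lem.reg} applies with $S^2\le C\Delta$. By Lemma \ref{lem.loc}, Lemma \ref{lem.prior} (i) and (\ref{hold}),
\[
\E(R_j|\F_{t_j})=d_j(U_j)+\beta_j,\qquad \E\beta_j^2\le C(4^{-L}+m^{-2\theta}).
\]
Thus $\E(d_j(U_j)R_j)\ge\frac34\E d_j(U_j)^2-\E\beta_j^2$. Since $\lambda=1/2$, Lemma \ref{lem.reg} yields
\[
\Delta\sum_j\E d_j(U_j)^2\le C\big(4^{-L}+m^{-2\theta}+2^{LD}/m\big).
\]
For $t\in[t_j,t_{j+1})$ we have $\|\hat f_j(U_j)-v(t,X_t)\|_2\le\|d_j(U_j)\|_2+C(2^{-L}+m^{-\theta})$. So the $\MISE$ is $O(m^{-2/(2+D)}+m^{-2\theta})$. Finally, $2/(2+D)\le\min(2\alpha,1)$, so that $m^{-2\theta}\le m^{-2/(2+D)}+m^{-\gamma}$.
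\end{proof}

\subsection{Proofs for Estimation of a Rough Surface}

\begin{proof}[Proof of Theorem \ref{thm.surf}]
We use (\ref{sub}) and Lemma \ref{lem.prior} throughout. Since $k\le m$, the functions $\hat f_j$ and $d_j$ are $\F_{r_j}$-measurable.

The function $hK^\sharp(h\,\cdot)$ has Fourier transform $\widehat K(\xi)m^{\mu\xi^2/2}$. This transform and its first four derivatives are $O(m^\mu)$, so
\begin{equation}\label{ker}
\int(1+z^2/h^2)\,|K^\sharp(z)|\,dz\le Cm^\mu .
\end{equation}
Also $\int|K^\sharp|\ge1$. Hence Lemma \ref{lem.reg} applies with the stated $V$ and with $S^2=Cm^{\mu-1}\le C\Delta$.

\medskip\noindent
{\em Step 1: a Gaussian approximation.} Put $\varrho=m^{-(1+\kappa)/2}$ and $v_j=v(r_j,X_{r_j})$. For $t\in[r_j,t_j]$, let $X_t^*=X_{r_j}+\sqrt{v_j}\,(W_t-W_{r_j})$. Since $\kappa\le\gamma/3$,
\begin{equation}\label{freeze}
\E\int_{r_j}^{t_j}\big(\sigma(t,X_t)-\sqrt{v_j}\big)^2dt\le C\Delta^{1+\gamma}\le C\varrho^2 .
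\end{equation}
In particular, $\|X_t-X_t^*\|_2\le C\varrho$. We construct a standard normal $G^*$, independent of $\F_{r_j}$ and $X^*_{t_j}$ jointly, such that
\begin{equation}\label{coup}
\E\big|\tilde Y_j-X_{t_j}^*-sG^*\big|\le C\varrho .
\end{equation}

Write $\bar Y_{t_j}=X_{t_j}-\int g\,dX+\bar\epsilon$. Here $\bar\epsilon=m^{-1}\sum_i\tau_i\epsilon_i$ with $\tau_i=\tau(i/n,X_{i/n})$, and $0\le g\le1$ is a deterministic step function supported in $[t_j-m/n,t_j]$ with $\int g^2=m/(3n)+O(1/n)$. On $[r_j,t_j]$, let $\tilde g$ be $g$ minus its mean over that interval. Then
\[
\int(g-\tilde g)^2\le C\varrho^2,\qquad c_n:=\int\tilde g^2=\frac m{3n}+O(\varrho^2),\qquad c_n\le\frac1m .
\]
Put $\varsigma^2=m^{-2}\sum_i\tau_i^2$ and $q_j=c_nv_j+\varsigma^2$, so that $q_j\le s^2/2$.

By Lemma \ref{lem.loc} and orthogonality of martingale differences, the mean of the $J$ statistics in $\hat q_j$ is within $C(J^{-1/2}+\Delta^{\gamma/2})\le Cm^{-\kappa/2}$ of $v_j$ in $L^2$. Given $X$, the squared differences in $\hat q_j$ are one-dependent. By the fourth moment assumption, the second term of $\hat q_j$ is therefore within $Cm^{-3/2}$ of $\varsigma^2$ in $L^1$. Hence
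\begin{equation}\label{qhat}
\E\big|(s^2-\hat q_j)^{1/2}-(s^2-q_j)^{1/2}\big|\le s^{-1}\E|\hat q_j-q_j|\le C\varrho .
\end{equation}

We use the $L^1$ Berry--Esseen bound \cite{CGS}: a sum of independent centred variables $\xi_i$ with total variance $\varsigma^2>0$ is within $C\varsigma^{-2}\sum\E|\xi_i|^3$ of $\mathcal N(0,\varsigma^2)$ in the Wasserstein distance of order one. Apply it conditionally on the $\sigma$-field $\mathcal H$ generated by $\F_{r_j}$, $X$ and $W$. On an enlarged space, the quantile coupling gives a standard normal $N$, with $N$, $G_j$ and $\mathcal H$ independent, such that $\E|\bar\epsilon-\varsigma N|\le C/m$. Define
\[
sG^*=-\sqrt{v_j}\int\tilde g\,dW+\varsigma N+(s^2-q_j)^{1/2}G_j .
\]
Given $\mathcal H$, the sum of the last two terms is $\mathcal N(0,s^2-c_nv_j)$. Given $\F_{r_j}$, the integral is $\mathcal N(0,c_n)$, and it is independent of $W_{t_j}-W_{r_j}$ because $\int\tilde g=0$. So $G^*$ has the required law and independence. The bound (\ref{coup}) follows from (\ref{freeze}), (\ref{qhat}) and the bounds on $g-\tilde g$ and $\bar\epsilon-\varsigma N$.

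\medskip\noindent
{\em Step 2: deconvolution.} Let $e_j=\|v(t_j,X_{t_j}^*)-\hat f_j(X_{t_j}^*)\|_2$ and $\bar Z=\E(Z_{t_j,k}|\F_{t_j})$. By Lemma \ref{lem.loc} and (\ref{freeze}), $\|\bar Z-v(t_j,X_{t_j}^*)\|_2\le C\varrho^\gamma$. Integrating out $\zeta_j$ gives
\[
\E\big(d_j(U_j)R_j\big)=\int K^\sharp(z)\,\E\Big[d_j(\tilde Y_j+z)\big(\bar Z-\hat f_j(\tilde Y_j+z)\big)\Big]dz .
\]
Replace $\tilde Y_j$ by $X_{t_j}^*+sG^*$ and $\bar Z$ by $v(t_j,X_{t_j}^*)$. Since $2\gamma<1$, Jensen's inequality and (\ref{coup}) show that each of the two factors changes by at most $C\varrho^\gamma=Cm^{-\gamma/2-4\mu}$ in $L^2$. Before and after the replacement, each has $L^2$ norm at most $C(e_j+m^{-\gamma/2}+|z|^\gamma)$. By (\ref{ker}), the total error is at most
\[
Cm^{-\gamma/2-3\mu}\big(e_j+m^{-\gamma/2}\big)\le C\big(h^\gamma e_j+h^{2\gamma}\big).
\]
The convolution of $K^\sharp$ with $\mathcal N(0,s^2)$ is $K_h$. After the replacement, the expression therefore equals
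\[
\E\int K_h(z)\,d_j(X_{t_j}^*+z)\big(v(t_j,X_{t_j}^*)-\hat f_j(X_{t_j}^*+z)\big)dz .
\]
Both factors are now within $C(h^\gamma+|z|^\gamma)$ of $v(t_j,X_{t_j}^*)-\hat f_j(X_{t_j}^*)$. Since $K$ is a Schwartz function with integral one,
\begin{equation}\label{drift}
\E\big(d_j(U_j)R_j\big)\ge e_j^2-C(h^\gamma e_j+h^{2\gamma})\ge e_j^2/2-Ch^{2\gamma}.
\end{equation}

On the other hand, $\E d_j(U_j)^2\le C(e_j^2+m^{\mu-\gamma})$. With $\lambda=m^{-2\mu}$, Lemma \ref{lem.reg} gives
\begin{equation}\label{ej}
\Delta\sum_je_j^2\le Ch^{2\gamma}+Cm^{-1+5\kappa+4\mu}h^{-\gamma D}\le Ch^{2\gamma}.
\end{equation}
The last step holds because $5\kappa+4\mu<6\kappa<(1-\gamma/\gamma_*)/2=1-\gamma(2+D)/2$.

\medskip\noindent
{\em Step 3: from the grid to all times.} For $t\in(r_j,t_j]$,
\[
\|\hat f_j(X_t)-v(t,X_t)\|_2\le\|\hat f_j(X_t^*)-v(t_j,X_t^*)\|_2+C\big(\varrho^\gamma+\Delta^{\alpha\wedge1}\big).
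\]
The last term is $O(h^\gamma)$, since $1-\kappa>\gamma/\gamma_*$ and $\alpha\wedge1\ge\gamma_*/2$. Given $\F_{r_j}$, the density of $X_t^*$ is at most $((t_j-r_j)/(t-r_j))^{1/2}$ times that of $X_{t_j}^*$. Hence the interval $(r_j,t_j]$ contributes at most $C\Delta(e_j^2+h^{2\gamma})$ to the $\MISE$.

On $(t_{j-1},r_j]$ we use the crude bound $\|\hat f_j(X_t)-v(t,X_t)\|_2\le e_j+C\Delta^{\gamma/2}$. This interval has length at most $\Delta m^{-\kappa}$, and $m^{-\kappa}\Delta^\gamma=O(h^{2\gamma})$. So it also contributes at most $C\Delta(e_j^2+h^{2\gamma})$. By (\ref{ej}), the $\MISE$ is $O(h^{2\gamma})=O((\sqrt n\log n)^{-\gamma})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.vg}]
For a small $\kappa>0$, put
\[
h=m^{-1/2-\kappa},\quad S=m^{-1/2+\kappa},\quad k=\lceil m^{1-2\kappa}\rceil,\quad \Delta=5k/n\asymp h^2,\quad \lambda=m^{-2\kappa}.
\]
Let $K^\sharp$ now have Fourier transform $\widehat K(h\xi)(1+\tau^2\xi^2/\nu)^{\nu/2}$. The noise density is bounded, so for every $y$,
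\[
\E K^\sharp(y-\tau\epsilon_1)=K_h(y),\qquad \E K^\sharp(y-\tau\epsilon_1)^2\le C\int(K^\sharp)^2\le Ch^{-2\nu-1}.
\]
Start from $\Pi^{(L)}$ with $2^{-L}\asymp h^\gamma$. At time $t_j$, draw $U_j$ uniformly from $[\bar Y_{t_j}-S,\bar Y_{t_j}+S]$, and set
\[
R_j=\bigg(\frac{2S}k\sum_{i=1}^kK^\sharp(U_j-Y_{nt_j+i})\bigg)\big(Z_{t_j+k/n,\,k}-\hat f_j(U_j)\big).
\]
Conditioning first on $\F_{t_j+k/n}$ and using Lemma \ref{lem.loc}, we get
\[
\E(R_j^2|\F_{t_j})\le Cm^{8\kappa}S^2\big(h^{-2}+k^{-1}h^{-2\nu-1}\big)\le Cm^{\nu-3/2+17\kappa}=:V .
\]

Let $\bar Z=\E(Z_{t_j+k/n,\,k}|\F_{t_j+k/n})$, which is a function of $X$. Integrating out the noise and then $U_j$ gives
\[
\E\big(d_j(U_j)R_j\big)=\frac1k\sum_{i=1}^k\E\int_{|y-\bar Y_{t_j}|\le S}K_h(y-X_{t_j+i/n})\,d_j(y)\big(\bar Z-\hat f_j(y)\big)dy .
\]
The noise has moments of all orders, so $P(|X_{t_j+i/n}-\bar Y_{t_j}|>S/2)=O(1/m)$. As $K$ is a Schwartz function, the restriction on $y$ can be dropped at a cost of $O(1/m)$.

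Put $e_j=\|v(t_j,X_{t_j})-\hat f_j(X_{t_j})\|_2$ and substitute $y=X_{t_j+i/n}+z$. The last two factors are then within $C(h^\gamma+|z|^\gamma)$ of $v(t_j,X_{t_j})-\hat f_j(X_{t_j})$ in $L^2$. So (\ref{drift}) holds again. Further, $\E(U_j-X_{t_j})^2\le CS^2$, $\E d_j(U_j)^2\le C(e_j^2+S^{2\gamma})$ and $\lambda S^{2\gamma}\le h^{2\gamma}$. Lemma \ref{lem.reg} gives
\[
\Delta\sum_je_j^2\le Ch^{2\gamma}+Cm^{\nu-5/2+\gamma D/2+O(\kappa)}.
\]
By (\ref{sub}), the assumption on $\nu$ says that $\nu-5/2+\gamma D/2<-\gamma$. The right side is therefore $O(h^{2\gamma})$ for small $\kappa$.

Put $\hat v(t,x)=\hat f_j(x)$ for $t\in[t_j,t_{j+1})$. Since $\Delta\asymp h^2$, we have $\|\hat v(t,X_t)-v(t,X_t)\|_2\le e_j+Ch^\gamma$ on this interval. The $\MISE$ is thus $O(h^{2\gamma})=O(n^{-\gamma/2-\gamma\kappa})$.
\end{proof}

\end{appendices}

\end{document}
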